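\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,mathtools,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title[Uncomputability of the $\cH_\infty$ level of continuous feedback]
{Uncomputability of the $\cH_\infty$ level of continuous feedback with control constraints and comparison with viscosity supersolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
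It is shown that no algorithm approximates, within any factor, the smallest disturbance attenuation level attainable by continuous feedback. This holds for stable linear systems of dimension nine with box constraints on the control and a quadratic cost with a nonconvex obstacle penalty, even if a viscosity supersolution of the Hamilton-Jacobi-Isaacs (HJI) equation at level $2$ is supplied. It is undecidable whether there is a smooth supersolution at that level, or whether every continuous controller, including dynamic and time-varying ones, has gain above a prescribed number. For dynamic feedback, undecidability persists under model errors of a fixed size, and it also occurs for one fixed plant with scalar control and scalar disturbance. Stochastic systems behave differently. For nonlinear systems under Lipschitz and growth conditions, every level above that of a viscosity supersolution with linearly bounded gradient is attained by a Lipschitz static feedback, once the actuator carries sufficiently small nonzero multiplicative noise.
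\end{abstract}

\maketitle

\section{Introduction}

Dynamic programming reduces the design of robust feedback laws to a partial differential equation. In $\cH_\infty$ control one looks for a stabilizing feedback under which the accumulated cost is at most $\gamma^2$ times the energy of the disturbance. The infimum $\gamma^*$ of these levels measures how robust the system can be made. For unconstrained linear-quadratic problems each level is tested by a Riccati equation \cite{DGKF89}, and $\gamma^*$ is found by bisection, as for the norm of a transfer matrix \cite{BBK89}. In general the Hamilton-Jacobi-Isaacs (HJI) equation takes the place of the Riccati equation. A smooth supersolution yields a continuous feedback \cite{V92}. Viscosity supersolutions describe what can be achieved by nonanticipating strategies, which need not be continuous \cite{S96}, \cite[Appendix B]{BCD97}.

Policy iteration \cite{BM98} works with smooth functions. Kundu and Kunisch \cite{KK26} analyze it under hard control constraints, assuming that the value function and the iterates are of class $C^1$. They point out that no effective characterization of $\gamma^*$ is available, locate it by bisection, and ask for a theory in the viscosity framework. Two questions underlie this procedure. Is the level reached by smooth functions and continuous feedback the level of the viscosity theory? And can it be computed? When the loop is already closed, so that there is no control, Rosier and Sontag \cite{RS00} answered the first question affirmatively: proper positive definite viscosity supersolutions can be smoothed away from the origin at an arbitrarily small increase of the level.

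It has long been known that discontinuous strategies can outperform continuous ones in differential games \cite{KS88}, and that topology can obstruct continuous stabilization \cite{B83,S99}. For stabilization, time-varying feedback often removes the obstruction \cite{C92}. Undecidability is known for the stability of saturated linear systems \cite{BBKT01} and, since recently, of polynomial vector fields \cite{K26,SLL26}. These results concern the long-time behavior of an exactly specified system, and allowing perturbations can restore decidability in such questions \cite{AB01}. The source of undecidability used here is the extension problem for continuous maps. Its link with the word problem for groups is classical, see \cite{CKMVW14}, and Franek and Kr\v{c}\'al \cite{FK15} used extension problems to show that robust solvability of equations is undecidable.

In this article we answer both questions negatively, for exponentially stable \emph{linear} systems with box constraints on the control. The state cost is $|y|^2$ plus a penalty for approaching a polyhedral obstacle, and is not convex.
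\begin{itemize}
\item In dimension nine, we construct problems which come with an explicit viscosity supersolution at level $2$. Either a smooth static feedback attains this level, or every continuous controller has gain above a prescribed $N$. No algorithm decides which (Theorem \ref{main}). The lower bound allows the controller arbitrary memory, time dependence, and even knowledge of the future disturbance.
\item For dynamic feedback in dimension seven, the gains ``below $3$'' and ``above $4$'' cannot be told apart, even if the drift is perturbed by up to $|y|/10$ and the state cost by up to ten percent (Theorem \ref{robust}).
\item For dynamic feedback, the level cannot be approximated within any factor for one fixed plant of order seven, with a scalar control $|u|\le1$ and a scalar disturbance. Only the cost varies (Theorem \ref{fixed}).
\end{itemize}
We also prove that noise closes the gap. Under the Lipschitz and growth conditions of Assumption \ref{ass}, every level above that of a viscosity supersolution with $|\nabla W(y)|\le L|y|$ is attained by a Lipschitz static feedback, for all sufficiently small nonzero intensities of a multiplicative actuator noise (Theorem \ref{noise}).

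The mechanism is as follows. The disturbance selects a point $q$ of a square. A fast motion then carries the state through a thin obstacle, too quickly for $q$ to be changed at a moderate cost, and the controller has to choose a passage depending on $q$. A continuous choice exists exactly when a certain loop bounds a disc. The difficulty is that no computable bound on the derivatives of this disc is available, whereas the control is bounded and is charged in the cost. We overcome it by a smooth sample-and-hold feedback, for which these derivatives do not enter the HJI inequality.

Section 2 treats deterministic systems and Section 3 stochastic systems. Section 4 contains an elementary example of the gap and the result for a fixed plant. Some concluding remarks follow.

\section{The $\cH_\infty$ level of deterministic systems}

We consider the system
\begin{equation}\label{sys}
\dot y=f(y)+g(y)u+h(y)w,\qquad y(t)\in\R^d,\quad u(t)\in U,
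\end{equation}
where $U$ is closed and convex and contains $0$, together with a state cost $\ell\ge0$. The level $\gamma$ is attained if, for $y(0)=0$, all $w\in L^2(\R_+)$ and all $T>0$,
\begin{equation}\label{gain}
\int_0^T\big(\ell(y)+|u|^2\big)\,dt\le\gamma^2\int_0^T|w|^2\,dt .
\end{equation}
Here $|\cdot|$ is the Euclidean norm; $|\cdot|_\infty$ will denote the maximum norm. We set
\begin{align*}
\cH_\gamma(y,p;u)&=\max_w\big\{p\cdot(f+gu+hw)-\gamma^2|w|^2\big\}+\ell+|u|^2\\
&=p\cdot(f+gu)+\frac{|h^tp|^2}{4\gamma^2}+\ell+|u|^2 .
\end{align*}
The HJI equation is $H_\gamma(y,\nabla V)=0$, with $H_\gamma=\min_{u\in U}\cH_\gamma$. The minimum is attained at $u=\cP_U(-\frac12g^tp)$, where $\cP_U$ is the projection onto $U$.

\begin{definition}
Let $V\ge0$ be continuous with $V(0)=0$. It is a \emph{classical supersolution} at level $\gamma$ if it is $C^1$ and satisfies $H_\gamma(y,\nabla V)\le0$ on $\R^d\setminus\{0\}$. It is a \emph{Lipschitz viscosity supersolution} if it is locally Lipschitz, $|\nabla V(y)|\le L|y|$ almost everywhere for some $L$, and $H_\gamma(y,p)\le0$ for all $y$ and all $p$ in the subdifferential $D^-V(y)$.
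\end{definition}

\begin{definition}
A \emph{controller} is a map $\alpha$ which assigns to each $w\in L^2(\R_+)$ a $U$-valued control $u=\alpha[w]\in L^2_{\rm loc}$. Its \emph{gain} is the infimum of the $\gamma$ for which \eqref{gain} holds. It is \emph{continuous} if $w_j\to w$ in $L^2$ implies $\alpha[w_j]\rightharpoonup\alpha[w]$ weakly in $L^2(0,T)$ for each $T$. Causality is not required.

A \emph{dynamic feedback} is a law $u=k(t,y,m)\in U$, $\dot m=F(t,y,m)$, $m(0)=0$, with $k,F$ locally Lipschitz, whose closed loop solutions exist for all times and all $w\in L^2$. A feedback is \emph{stabilizing} if for $w=0$ the origin of the closed loop is globally asymptotically stable.
\end{definition}

For the systems below every dynamic feedback is a continuous controller, by continuous dependence of solutions on $w$. We write $\gamma^*$ for the infimum of the $\gamma$ such that some continuous stabilizing static feedback $u=k(y)$ satisfies \eqref{gain} along all closed loop solutions.

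We next describe the problems to be used. Let $Q=[-\frac14,\frac14]^2$ and $1\le r\le4$.

\begin{definition}\label{obst}
Let $\cO\subset Q\times\R^r$ be a finite union of closed rational polyhedra which contains $Q\times\{|v|_\infty\ge1\}$, and let $\delta\in(0,\frac1{32}]$ be rational. A pair $(q,v)\in\R^2\times\R^r$ is \emph{safe} if
\[
|v|<\tfrac1{10}\quad\text{and}\quad\dist((q,v),\cO)>2\delta .
\]
We call $(\cO,\delta)$ an \emph{obstacle} if for each $q\in\R^2$ some pair $(q,v)$ is safe. An obstacle is \emph{passable} if the graph of some continuous $\Phi:\R^2\to\R^r$ consists of safe pairs. It is \emph{blocking} if the graph of every continuous $\Psi:Q\to\R^r$ meets $\cO$.
\end{definition}

Given an obstacle and an integer $n\ge1$, put $\nu=n^2$ and $K=n^3/24$. For $x\in\R^3$ let $Jx=(-x_2,x_1,0)$. Problem $\Sigma$ has the state $y=(x,z,m)\in\R^3\times\R^r\times\R^2$ and the dynamics
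\begin{equation}\label{plant}
\dot x=-x+\nu Jx+w_1,\qquad \dot z=\nu(u_1-z)+w_2,\qquad \dot m=\nu(u_2-m),
\end{equation}
with $u=(u_1,u_2)\in U=[-1,1]^{r+2}$ and $w=(w_1,w_2)\in\R^{3+r}$. Its state cost is
\begin{equation}\label{cost}
\ell(y)=|y|^2+K\big(\delta-\dist((x,z),\widetilde\cO)\big)_+^2,
\end{equation}
where
\[
\widetilde\cO=\{(\bar x(q),v):(q,v)\in\cO\},\qquad \bar x(q)=(3+q_1,0,q_2).
\]
Problem $\Sigma^0$ is obtained by deleting $m$ and $u_2$, and $\cH^0_\gamma$ denotes its Hamiltonian. In both problems the drift is Hurwitz and $\ell(y)/|y|^2$ is bounded. Hence $u=0$ is stabilizing and has finite gain.

We begin with the lower bound.

\begin{lemma}\label{lower}
Let the obstacle be blocking, $N\ge1$ and $n\ge10^5N^2/\delta^3$. Then for both $\Sigma$ and $\Sigma^0$:
\begin{enumerate}
\item[(a)] every continuous controller has gain greater than $N$;
\item[(b)] every feedback $k:\R^d\to U$ which is continuous away from $0$ violates \eqref{gain} with $\gamma=N$ along some closed loop solution;
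\item[(c)] there is no classical supersolution at any level $\gamma\le N$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $q\in Q$ let $w_q=(w_1,0)$, where $w_1(t)=(1+t)e^{\nu(t-1)J}\bar x(q)$ on $[0,1]$ and $w_1=0$ afterwards. Then $\|w_q\|_{L^2}^2=\frac73|\bar x(q)|^2\le25$, and $x(t)=te^{\nu(t-1)J}\bar x(q)$ on $[0,1]$ for every control. If a continuous controller is applied to $w_q$, then
\[
\Psi(q):=z(1)=\int_0^1\nu e^{-\nu(1-t)}u_1(t)\,dt
\]
is continuous in $q$. So there is $q$ with $(q,\Psi(q))\in\cO$, that is, $(x(1),z(1))\in\widetilde\cO$. The control constraint gives $|z|_\infty\le1$ and $|\dot z|\le4\nu$, while $|\dot x|\le7\nu$. Hence $(x,z)$ is within $\delta/2$ of $\widetilde\cO$ on $[1-\frac{\delta}{22\nu},1]$, and
\begin{equation}\label{low}
\int_0^1\ell(y)\,dt\ge K\,\frac{\delta^2}4\,\frac{\delta}{22\nu}=\frac{n\delta^3}{2112}\ge47N^2 .
\end{equation}
This proves (a).

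For (b), mollify $k$ to obtain smooth $U$-valued feedbacks $k_j$ which converge to $k$ locally uniformly away from $0$. Each has a parameter $q_j$ and a trajectory $y_j$ satisfying \eqref{low}. The $y_j$ are uniformly Lipschitz on $[0,1]$, so along a subsequence $q_j\to q$ and $y_j\to y$ uniformly. Since $x(t)\ne0$ for $t>0$, the limit solves the closed loop equation for $k$ and $w_q$, and it satisfies \eqref{low}.

For (c), apply this to $k=\cP_U(-\frac12g^t\nabla V)$. Integrating the supersolution inequality along $y$ and using $V\ge0=V(0)$ gives $47N^2\le25\gamma^2$.
\end{proof}

For the upper bounds we fix some auxiliary functions, independent of the obstacle and of $n$. In the rest of this section $C$ and $C_0$ are absolute constants. Let $\vartheta:\R^2\to[0,1]$ be smooth, equal to $1$ on $[-\frac38,\frac38]^2$ and supported in $(-\frac12,\frac12)^2$. Set
\[
s_0(x)=\Big(\sqrt{x_1^2+x_2^2}-3,\ x_3\Big),\qquad s=\vartheta(s_0)\,s_0 .
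\]
The map $s_0$ is $1$-Lipschitz and $s_0(\bar x(q))=q$. The map $s$ is smooth, compactly supported, takes values in $[-\frac12,\frac12]^2$, and vanishes for $|x|\le\frac52$.

Write $\partial=Jx\cdot\nabla_x$, $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\mu=x_1/\langle x\rangle$. Then
\[
\partial s=0,\qquad |\partial\mu|\le1,\qquad |\nabla\mu|\le1,\qquad \partial\big(x_2/\langle x\rangle\big)=\mu .
\]
Let $\chi$ and $\beta$ be smooth nondecreasing functions of $\mu$ with
\[
\chi=0\ \ (\mu\le\tfrac12),\qquad\chi=1\ \ (\mu\ge\tfrac35),\qquad
\beta=0\ \ (\mu\le\tfrac35),\qquad\beta=1\ \ (\mu\ge\tfrac45),
\]
and $d\beta/d\mu\le6$. Put $b=\beta+\partial\beta$. Then $|b|\le7$, and $\beta=b=0$ for $|x|\le\frac34$.

For a pair $(q,v)$ we abbreviate $a=q-s(x)$ and $e=z-\beta(x)v$, and define
\[
E(x,q)=2|a|^2-\frac{x_2}{\langle x\rangle}\,\frac{|a|^2}{1+|a|^2},\qquad
V_{q,v}(x,z)=3|x|^2+n\big(E(x,q)+|e|^2\big).
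\]
Direct differentiation gives
\begin{equation}\label{E}
\begin{gathered}
|a|^2\le E\le3|a|^2,\qquad|\nabla_xE|\le C|a|,\\
a\cdot\nabla_qE\ge2|a|^2,\qquad\partial E=-\frac{\mu|a|^2}{1+|a|^2}.
\end{gathered}
\end{equation}

\begin{lemma}\label{key}
There is an absolute constant $n_0$ such that for $n\ge n_0$, every safe pair $(q,v)$ and all $(x,z)$,
\begin{equation}\label{keyeq}
\cH^0_2\big((x,z),\nabla V_{q,v};b(x)v\big)\le-\tfrac34|x|^2-|z|^2-5|a|^2
+n^3|a|^2\Big(\frac1{12}-\frac{\mu}{1+|a|^2}\Big).
\end{equation}
The last term is nonpositive if $\mu\ge\frac12$ and $|a|^2\le5$. Moreover, the penalty in \eqref{cost} vanishes where $\mu\le\frac45$.
\end{lemma}

\begin{proof}
The control $u_1=bv$ is admissible because $|bv|\le\frac7{10}$. Let $\varrho^2=|a|^2+|e|^2$.

Suppose that the penalty is positive at $(x,z)$. Then $(x,z)$ is within $\delta$ of $(\bar x(q'),v')$ for some $(q',v')\in\cO$. It follows that $x_1\ge2.7$ and $x_2^2+x_3^2\le0.1$, so $\mu>\frac45$ and $\beta=1$. Also $s(x)=s_0(x)$, and $(s(x),z)$ is within $\delta$ of $(q',v')$. Since $(q,v)$ is safe, $\varrho=|(q,v)-(s(x),z)|>\delta$. Thus the penalty is at most $K\varrho^2$ everywhere.

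Next, $(4\beta^2+b^2)|v|^2\le|x|^2$, because the left side is at most $0.53$ and vanishes for $|x|\le\frac34$. Using $2|z|^2\le4|e|^2+4\beta^2|v|^2$, we obtain for the cost of $\Sigma^0$
\begin{equation}\label{k1}
\ell+|u_1|^2\le2|x|^2-|z|^2+(K+4)\varrho^2 .
\end{equation}

Let $G=E+|e|^2$, so that $|\nabla_{(x,z)}G|\le C_0\varrho$. In the derivative of $V_{q,v}$ along the system, the terms containing $\nu$ are
\begin{equation}\label{k2}
n\nu\big(\partial G+\nabla_zG\cdot(bv-z)\big)=-n^3\Big(\frac{\mu|a|^2}{1+|a|^2}+2|e|^2\Big).
\end{equation}
The remaining terms are bounded by
\begin{equation}\label{k3}
6x\cdot(w_1-x)+nC_0\varrho\,(|x|+|w|)\le-\tfrac{11}4|x|^2+4|w|^2+2n^2C_0^2\varrho^2 .
\end{equation}
Choose $n_0$ such that $2n^2C_0^2+K+4\le\frac{n^3}{12}-5$ for $n\ge n_0$. Adding \eqref{k1}--\eqref{k3} and subtracting $4|w|^2$ gives \eqref{keyeq}.
\end{proof}

\begin{lemma}\label{visc}
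For every obstacle and $n\ge n_0$, the problems $\Sigma$ and $\Sigma^0$ have a Lipschitz viscosity supersolution at level $2$. It is a finite minimum of smooth functions, whose parameters can be computed from $(\cO,\delta,n)$.
\end{lemma}

\begin{proof}
We treat $\Sigma$; for $\Sigma^0$ one omits $m$. Let $\{q_j\}\subset[-\frac12,\frac12]^2$ be a finite rational $\eta$-net of this square. Safety is an open condition and is decidable for rational pairs, so a search yields rational $v_j$ with $(q_j,v_j)$ safe. Define
\[
W=\min_jW_j,\qquad W_j=3|x|^2+n\big(\chi^2E(x,q_j)+|z-\beta v_j|^2\big)+|m|^2 .
\]
Near the origin every $W_j$ equals $W^0=3|x|^2+n|z|^2+|m|^2$, and the gradients grow at most linearly. Hence $W\ge0=W(0)$ and $|\nabla W|\le L|y|$ for some $L$. Let $p\in D^-W(y)$ and let $j$ be a minimizing index at $y$. Then $p=\nabla W_j(y)$. We choose $u_2=0$, so that the terms in $m$ contribute $(1-2\nu)|m|^2\le0$.

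If $\mu\ge\frac35$, then $\chi=1$, $\nabla\chi=0$ and $|q_j-s(x)|^2\le2$. Lemma \ref{key} gives $H_2(y,p)\le0$.

If $\mu<\frac35$, the penalty vanishes, and near $y$ we have $W_j=W^0+D_j(x)$ with $D_j=n\chi^2E(x,q_j)$. Put $a=q_j-s(x)$. Minimality of $j$ and \eqref{E} give $n\chi^2|a|^2\le D_j\le3n\eta^2$. Therefore $|\nabla D_j|\le Cn\chi|a|\le Cn\eta$. Moreover $\nabla D_j=0$ for $|x|\le\frac12$. Taking for $\eta$ a small absolute multiple of $n^{-3}$, we get $|\nabla D_j|\le|x|/(2\nu)$. With $u_1=0$,
\[
\cH_2(y,p;0)\le\Big(-6+\frac{\nu+1}{2\nu}+\frac{49}{16}+1\Big)|x|^2+\Big(-2n^3+\frac{n^2}4+1\Big)|z|^2\le0 .\qedhere
\]
\end{proof}

In the next lemma it is essential that $n_0$ does not depend on the map $\Phi$.

\begin{lemma}\label{smooth}
If the obstacle is passable and $n\ge n_0$, then $\Sigma$ has a classical supersolution $V\in C^\infty(\R^d)$ at level $2$, and a $C^\infty$ static feedback which is globally exponentially stabilizing and has gain at most $2$.
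\end{lemma}

\begin{proof}
Let $\Phi$ have a safe graph. So does $\vartheta\Phi$, since $\vartheta=1$ within distance $\frac18>2\delta$ of $Q$. The safe pairs form an open set, so after mollification we may assume that $\Phi$ is smooth and supported in $[-\frac12,\frac12]^2$. With $a=m-s(x)$ and $\kappa=\chi(x)\vartheta(m/2)$, define
\begin{equation}\label{fb}
u_1=b(x)\Phi(m),\qquad u_2=s(x)+\kappa a,\qquad V(y)=V_{m,\Phi(m)}(x,z).
\end{equation}
The control $u_2$ is a convex combination of $s(x)$ and $m$, and $\kappa=0$ unless $|m|_\infty<1$. Hence $u\in U$. The last equation in \eqref{plant} becomes $\dot m=-\nu(1-\kappa)a$.

Wherever $\beta(x)D\Phi(m)\ne0$ we have $\kappa=1$, and thus $\dot m=0$. The term containing $D\Phi$ therefore drops out of $\nabla_mV\cdot\dot m$, and by \eqref{E}
\[
\nabla_mV\cdot\dot m=n\nabla_qE(x,m)\cdot\dot m\le-2n^3(1-\kappa)|a|^2 .
\]
Further, $|m|^2+|u_2|^2\le4|s|^2+4|a|^2\le\frac12|x|^2+4|a|^2$. Adding these two estimates to \eqref{keyeq} yields
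\[
\cH_2(y,\nabla V;u)\le n^3|a|^2\Big(\frac1{12}-\frac{\mu}{1+|a|^2}-2(1-\kappa)\Big).
\]
If $\kappa=0$, the bracket is negative because $|\mu|\le1$. If $\kappa>0$, then $\mu>\frac12$ and $|a|^2\le\frac92$, and it is again negative. Hence along the closed loop
\begin{equation}\label{diss}
\frac d{dt}V(y)+\ell(y)+|u|^2\le4|w|^2 .
\end{equation}
Since $|s(x)|\le|x|$ and $|\beta\Phi|\le|x|$, the function $V$ lies between two positive multiples of $|y|^2$. All assertions follow.
\end{proof}

We now turn to the choice of the obstacle. By the Novikov--Boone theorem \cite[Chapter 12]{R95} there is a finitely presented group $\Gamma$ for which no algorithm decides whether a word $\omega$ in the generators and their inverses equals $1$. We fix such a group. We also use the theorem of Stallings that every finite two-dimensional complex is homotopy equivalent to a compact polyhedron in $\R^4$; a proof is given in \cite{DR93}.

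\begin{lemma}\label{word}
From a word $\omega$ one can compute an obstacle with $r=4$ which is passable if $\omega=1$ in $\Gamma$, and blocking otherwise.
\end{lemma}

\begin{proof}
Fix a connected finite simplicial complex $Y\subset\{v\in\R^4:|v|<\frac1{10}\}$ with $\pi_1(Y)\cong\Gamma$. After a small perturbation its vertices are rational. Fix edge loops at a base vertex which represent the generators. Fix also a rational $\rho\in(0,\frac12)$ such that $Y$ is a retract of $Y'=\{v:\dist_\infty(v,Y)<2\rho\}$. These finite data do not depend on $\omega$.

From $\omega$ we compute a rational piecewise linear loop $\varphi:\partial Q\to Y$ which spells $\omega$. Let $\cO$ consist of all $(q,v)\in Q\times\R^4$ such that
\[
\dist_\infty(v,Y)\ge\rho,\qquad\text{or}\qquad q\in\partial Q\ \text{ and }\ |v-\varphi(q)|_\infty\ge\rho .
\]
Extend $\varphi$ to $\{|q|_\infty\ge\frac18\}$ so that it is constant along rays. Compute an integer Lipschitz constant $L$ of the extension in the maximum norms, and put $4\delta=\min\{\frac18,\frac{\rho}{1+L}\}$.

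Let $\Phi:\R^2\to Y$ be any map, continuous or not, which equals $\varphi$ on $\{|q|_\infty\ge\frac18\}$. We claim that its graph is safe. Let $(q',v')\in\cO$. If $\dist_\infty(v',Y)\ge\rho$, then $|v'-\Phi(q)|_\infty\ge\rho$. Otherwise $q'\in\partial Q$, and either $|q-q'|_\infty\ge\frac18$ or
\[
\rho\le|v'-\varphi(q')|_\infty\le|v'-\Phi(q)|_\infty+L|q-q'|_\infty .
\]
In all cases the distance from $(q,\Phi(q))$ to $(q',v')$ is at least $4\delta$. Hence $(\cO,\delta)$ is an obstacle. If $\omega=1$, then $\varphi$ is null-homotopic in $Y$ and $\Phi$ can be chosen continuous.

Conversely, suppose that the graph of a continuous $\Psi:Q\to\R^4$ misses $\cO$. Then $\Psi(Q)\subset Y'$, and the linear homotopy from $\Psi|_{\partial Q}$ to $\varphi$ stays in $Y'$. Retracting onto $Y$ shows that $\varphi$ is null-homotopic in $Y$, so $\omega=1$.
\end{proof}

\begin{theorem}\label{main}
There is an algorithm which, given a word $\omega$ and an integer $N\ge3$, produces a problem \eqref{plant}--\eqref{cost} in $\R^9$ with rational data, together with a Lipschitz viscosity supersolution at level $2$, such that the following holds.
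\begin{enumerate}
\item[(i)] If $\omega=1$, there is a $C^\infty$ classical supersolution at level $2$, and a $C^\infty$ globally exponentially stabilizing static feedback with gain at most $2$. In particular $\gamma^*\le2$.
\item[(ii)] If $\omega\ne1$, there is no classical supersolution at any level $\gamma\le N$, every continuous controller has gain greater than $N$, and $N\le\gamma^*<\infty$.
\end{enumerate}
No algorithm decides, for these problems, which case holds.
\end{theorem}

\begin{proof}
Take the obstacle of Lemma \ref{word} and an integer $n\ge\max\{n_0,10^5N^2/\delta^3\}$, and apply Lemmas \ref{lower}, \ref{visc} and \ref{smooth}. An algorithm distinguishing the two cases would solve the word problem of $\Gamma$.
\end{proof}

\begin{corollary}\label{cor}
For the problems of Theorem \ref{main} the following holds.
\begin{enumerate}
\item[(a)] For no $M\ge1$ is there an algorithm which returns a number in $[\gamma^*/M,M\gamma^*]$. The same is true for the infimum of the levels of classical supersolutions, and for the infimum of the gains in any class of continuous controllers containing the smooth stabilizing static feedbacks.
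\item[(b)] For fixed $N$, no computable procedure certifies $\gamma^*>2$ in all cases {\rm(ii)} without also doing so in some case {\rm(i)}.
\item[(c)] For fixed $N$, there is no computable function $\Lambda(\omega)$ such that in each case {\rm(i)} some $\Lambda(\omega)$-Lipschitz static feedback has gain at most $N$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a) take $N>2M^2$. The returned number is at most $2M$ exactly when $\omega=1$.

A procedure as in (b) would enumerate the words with $\omega\ne1$. The words with $\omega=1$ are enumerable, so the word problem would be decidable.

For (c), suppose that such a feedback exists for $\omega$. The graph of the map $\Psi$ in the proof of Lemma \ref{lower} then misses $\cO$, and Gronwall's inequality gives a computable Lipschitz constant for $\Psi$. Interpolating on a grid and rounding, we can compute a finite list of rational piecewise linear maps $\Psi'$, independent of the feedback, one of which is within $\rho$ of $\Psi$. That map satisfies $\Psi'(Q)\subset Y'$ and $|\Psi'-\varphi|_\infty<2\rho$ on $\partial Q$. These two conditions are decidable, and they imply $\omega=1$ as in Lemma \ref{word}. Checking the list would solve the word problem.
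\end{proof}

The passage from undecidability to the absence of computable bounds in (c) follows an idea of Nabutovsky \cite{N95}.

\begin{remark}
The inner loop of the policy iteration in \cite{KK26} is meant to deliver a nonnegative $C^1$ function with $V(0)=0$ and $\cH_\gamma(y,\nabla V;u^{(i)}(y))=0$ on $\R^d$. Such a function is a classical supersolution. In case (ii) it therefore does not exist for any policy and any $\gamma\in[2,N]$, although a viscosity supersolution exists at all these levels and $u^{(0)}=0$ is stabilizing. By Corollary \ref{cor}, no terminating test of a level can make bisection correct for all these problems.
\end{remark}

In $\Sigma^0$ the disturbance enters every equation, so model errors can be absorbed into it. This gives a robust form of the result.

\begin{theorem}\label{robust}
Let $\Sigma^0$ be the problem in $\R^7$ which belongs to $\omega$ and $N=10$. Add to its drift any locally Lipschitz $\Delta$ with $|\Delta(y)|\le|y|/10$, and replace $\ell$ by any continuous $\tilde\ell$ with $|\tilde\ell-\ell|\le\ell/10$. If $\omega=1$, a smooth stabilizing dynamic feedback of order two, independent of $\Delta$ and $\tilde\ell$, has gain less than $3$. If $\omega\ne1$, every dynamic feedback has gain greater than $4$.
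\end{theorem}

\begin{proof}
Fix a dynamic feedback. A closed loop solution of the perturbed system with disturbance $w$ is a solution of the nominal system with disturbance $w+\Delta(y)$, and conversely. As $U$ is bounded, $y$ is bounded on bounded time intervals. Hence existence for all times passes from either closed loop to the other.

Let $Z^2=\int_0^T(\ell+|u|^2)\,dt$, so that $\|y\|_{L^2(0,T)}\le Z$. Suppose that one of the two loops has gain $\gamma<10$ for the cost $\ell$. Then $Z\le\gamma(\|w\|_{L^2(0,T)}+Z/10)$ in the other, whose gain is thus at most $\gamma/(1-\gamma/10)$.

If $\omega=1$, regard $m$ in \eqref{fb} as the state of the feedback. The nominal gain is at most $2$, so the perturbed gain for $\tilde\ell$ is at most $\frac52\sqrt{1.1}<3$. Stability follows from \eqref{diss} with $w=\Delta(x,z)$. If $\omega\ne1$, the nominal gain exceeds $10$ by Lemma \ref{lower}. The perturbed gain is then at least $5$ for $\ell$, and at least $5\sqrt{0.9}>4$ for $\tilde\ell$.
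\end{proof}

\section{The $\cH_\infty$ level of stochastic systems}

We return to the nonlinear system \eqref{sys} and add noise to the actuator:
\begin{equation}\label{sde}
dy=\big(f(y)+g(y)u+h(y)w\big)\,dt+\sigma|y|\,g(y)\,dB .
\end{equation}
Here $B$ is a standard Wiener process with the dimension of $u$, and $w$ is progressively measurable with $\E\int_0^\infty|w|^2dt<\infty$.

\begin{assumption}\label{ass}
The functions $f,g,h,\ell$ are locally Lipschitz, $f(0)=0$ and $\ell(0)=0$. For some $L$, almost everywhere,
\[
|Df|+|g|+|h|\le L,\qquad|Dg|+|Dh|\le\frac{L}{1+|y|},\qquad|\nabla\ell|\le L|y|,\qquad\ell\ge\frac{|y|^2}L .
\]
\end{assumption}

The problems of Section 2 satisfy this assumption. Small noise has been used to regularize differential games since \cite{F64}, and inf-convolution was used for feedback design in \cite{CLSS97}. We combine the latter with a smoothed minimum, in the spirit of the Cole--Hopf transformation.

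\begin{theorem}\label{noise}
Let Assumption \ref{ass} hold, let the deterministic problem have a Lipschitz viscosity supersolution at level $\gamma$, and let $\gamma'>\gamma$. Then there is $\sigma_0>0$ with the following property. For each $\sigma\in(0,\sigma_0]$ there are a globally Lipschitz feedback $k:\R^d\to U$ with $k(0)=0$ and a function $V\in C^{1,1}(\R^d)$, both smooth away from $0$, such that $V$ lies between two positive multiples of $|y|^2$ and
\begin{equation}\label{second}
\cH_{\gamma'}\big(y,\nabla V;k(y)\big)+\frac{\sigma^2|y|^2}2\Tr\big[g^tD^2V\,g\big]\le0,\qquad y\ne0 .
\end{equation}
With $u=k(y)$, system \eqref{sde} is exponentially stable in mean square for $w=0$. For $y(0)=0$ and all $w$ and $T$ it satisfies
\[
\E\int_0^T\big(\ell(y)+|u|^2\big)\,dt\le\gamma'^2\,\E\int_0^T|w|^2\,dt .
\]
\end{theorem}

\begin{proof}
Write $\cH=\cH_{\gamma'}$. We choose small parameters $\eta,\rho,\sigma_0,\varepsilon$ in this order, with $\varepsilon$ depending on $\sigma$. Once $\eta$ is fixed, the constants $C$ may depend on it, but they do not depend on $\rho,\sigma,\varepsilon$. By Assumption \ref{ass}, for each $M$,
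\begin{equation}\label{lip}
|\cH(y,p;u)-\cH(y',p';u)|\le C_M|y|\big(|y-y'|+|p-p'|\big)
\end{equation}
whenever $|y-y'|\le|y|/2$ and $|p|,|p'|,|u|\le M|y|$.

\emph{Step 1: a strict semiconcave supersolution.}
For $\lambda=\gamma'/\gamma$ we have $\cH(y,\lambda p;u)\le\lambda\cH_\gamma(y,p;u)-(\lambda-1)\ell$. Let $W$ be $\lambda$ times the given supersolution. Then for some $\kappa>0$,
\[
H_{\gamma'}(y,p)\le-5\kappa|y|^2\quad\text{and}\quad|p|\le C|y|\qquad\text{for all }p\in D^-W(y).
\]
Put $S(y)=\min_{y'}\{W(y')+|y-y'|^2/(2\eta)\}$, so that $0\le S\le W$. If $y'$ is a minimizer, then $p=(y-y')/\eta$ belongs to $D^-W(y')$. For small $\eta$ this gives $|p|\le C|y|$ and $|y-y'|\le C\eta|y|$, with $C$ independent of $\eta$. The control $u=\cP_U(-\frac12g(y')^tp)$ satisfies $|u|\le C|y|$. By \eqref{lip} we can fix $\eta$ so that
\begin{equation}\label{semi}
\cH(y,p;u)\le-4\kappa|y|^2,\qquad
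S(\tilde y)\le S(y)+p\cdot(\tilde y-y)+\frac{|\tilde y-y|^2}{2\eta}\quad\text{for all }\tilde y .
\end{equation}
The second inequality follows by using $y'$ in the definition of $S(\tilde y)$. It shows that $S$ is locally Lipschitz with $|\nabla S|\le C|y|$.

\emph{Step 2: a smoothed minimum.}
Let $F$ be a finite $\rho$-net in $\{1\le|y|\le2\}$, and let $\{y_j\}=\bigcup_{i\in\mathbb Z}2^iF$. Let $p_j,u_j$ belong to $y_j$ as in \eqref{semi}, and put
\[
V_j(y)=S(y_j)+p_j\cdot(y-y_j)+\Lambda|y-y_j|^2,\qquad\Lambda=1+\frac1{2\eta}.
\]
Every $y\ne0$ is within $\rho|y|$ of some $y_j$. Hence
\begin{equation}\label{sand}
V_j(y)\ge S(y)+|y-y_j|^2\ \text{ for all }j,\qquad V_j(y)\le S(y)+C_1\rho|y|^2\ \text{ for some }j .
\end{equation}
Let $\psi(t)=\exp(3t/(1+t))$ for $t>-1$, and $\psi(t)=0$ otherwise. This function is smooth and strictly increasing for $t>-1$. It satisfies $\psi(0)=1$ and $\psi''\ge\psi'\ge3\psi$ on $(-1,0]$. For $0<\varepsilon\le\rho$ and $\tau_j=\varepsilon|y_j|^2$ consider
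\[
P(y,t)=\sum_j\psi\Big(\frac{t-V_j(y)}{\tau_j}\Big),\qquad y\ne0,\quad t<S(y)+2C_1\rho|y|^2 .
\]
If the $j$-th term is nonzero, \eqref{sand} gives $|y-y_j|^2<2C_1\rho|y|^2+\rho|y_j|^2$, and so $|y-y_j|\le C\sqrt\rho\,|y|$. By \eqref{lip} and \eqref{semi} we can fix $\rho$ so small that for all such $j$
\begin{equation}\label{active}
\tfrac12|y|\le|y_j|\le2|y|,\qquad|\nabla V_j|+|u_j|\le C|y|,\qquad\cH(y,\nabla V_j;u_j)\le-3\kappa|y|^2 .
\end{equation}
In particular the sum is locally finite, with a uniformly bounded number of nonzero terms. It vanishes for $t\le-4\varepsilon|y|^2$, it is at least $1$ for $t=S(y)+C_1\rho|y|^2$, and $\partial_tP>0$ wherever $P>0$. Thus $P(y,V(y))=1$ defines a smooth function on $\R^d\setminus\{0\}$ with $-4\varepsilon|y|^2\le V\le C|y|^2$.

Let $t_j=(V-V_j)/\tau_j$. Then $t_j\le0$, because $\psi(t_j)\le1$. Let $\pi_j(y)$ be the weights proportional to $\psi'(t_j)/\tau_j$ with sum $1$. Differentiating $P(y,V(y))=1$ twice, and summing over the indices with $t_j>-1$, we find
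\begin{equation}\label{der}
\nabla V=\sum_j\pi_j\nabla V_j,\qquad
D^2V=2\Lambda I-\sum_j\pi_j\frac{\psi''(t_j)}{\tau_j\psi'(t_j)}(\nabla V_j-\nabla V)^{\otimes2}.
\end{equation}
Define $k=\sum_j\pi_ju_j\in U$, and set $V(0)=0$, $k(0)=0$. We have $\sum_j\psi'(t_j)\ge3$ and $|\nabla t_j|\le C/(\varepsilon|y|)$. Together with \eqref{active}, this shows that $Dk$ and $D^2V$ are bounded for each $\varepsilon$. Since $|k|+|\nabla V|\le C|y|$, both $k$ and $\nabla V$ are globally Lipschitz.

\emph{Step 3: the second order inequality.}
Put $X^2=\sum_j\pi_j|g^t(\nabla V_j-\nabla V)|^2$. Apart from $p\cdot gu$, all terms of $\cH$ are convex in $(p,u)$. Hence by \eqref{active}
\begin{align*}
\cH(y,\nabla V;k)&\le\sum_j\pi_j\cH(y,\nabla V_j;u_j)-\sum_j\pi_j(\nabla V_j-\nabla V)\cdot gu_j\\
&\le-3\kappa|y|^2+C|y|X .
\end{align*}
By \eqref{der} and $\tau_j\le4\varepsilon|y|^2$,
\[
\frac{\sigma^2|y|^2}2\Tr\big[g^tD^2V\,g\big]\le C\sigma^2|y|^2-\frac{\sigma^2}{8\varepsilon}X^2 .
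\]
Maximizing over $X$, we see that the left side of \eqref{second} is at most
\[
\big(-3\kappa+C\sigma^2+2C^2\varepsilon/\sigma^2\big)|y|^2 .
\]
Choose $\sigma_0$ with $C\sigma_0^2\le\kappa$, and then $\varepsilon$ with $2C^2\varepsilon\le\kappa\sigma^2$. Finally replace $V$ by $V+5\varepsilon|y|^2\ge\varepsilon|y|^2$. This changes the left side of \eqref{second} by at most $C\varepsilon|y|^2$, so \eqref{second} holds if $\varepsilon$ is small enough.

\emph{Step 4: verification.}
The coefficients of the closed loop \eqref{sde} are globally Lipschitz, apart from the term $h(y)w$, in which $h$ is bounded and Lipschitz. So there is a unique global solution, with finite second moments. It\^o's formula applies to $V$ by mollification and dominated convergence, since $D^2V$ is bounded and continuous away from $0$, and the diffusion coefficient vanishes at $0$. By \eqref{second},
\[
\frac d{dt}\E V(y)+\E\big(\ell(y)+|u|^2\big)\le\gamma'^2\,\E|w|^2
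\]
for almost every $t$. This gives the gain estimate. For $w=0$ it gives exponential decay of $\E V(y)$, because $\ell$ dominates a positive multiple of $V$.
\end{proof}

\begin{corollary}
In case {\rm(ii)} of Theorem \ref{main}, for every sufficiently small $\sigma>0$ some Lipschitz static feedback attains the level $3$ for \eqref{sde}. For $\sigma=0$ every continuous controller has gain greater than $N$.
\end{corollary}

\begin{remark}
The bound $|\nabla V|\le C|y|$ obtained above is uniform in $\sigma$. Conversely, suppose that nonnegative functions vanishing at $0$ satisfy this bound and \eqref{second} along a sequence $\sigma\to0$. By the Arzel\`a--Ascoli theorem and the stability of viscosity supersolutions, a subsequence converges to a Lipschitz viscosity supersolution at level $\gamma'$. The infimum of the levels of such families therefore equals the infimum of the levels of Lipschitz viscosity supersolutions.
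\end{remark}

\section{Examples}

\subsection{Example 1: a gap with one control}
The gap itself needs no group theory. Take $r=1$ and $\delta=\frac1{32}$. Let $\cO$ consist of the $(q,v)\in Q\times\R$ which satisfy one of the conditions
\[
v=0;\qquad|v|\ge1;\qquad q_1=-\tfrac14,\ v\ge0;\qquad q_1=\tfrac14,\ v\le0 .
\]
The pair $(q,\frac1{12})$ is safe for $q_1\ge0$, and $(q,-\frac1{12})$ is safe for $q_1\le0$. By the intermediate value theorem the obstacle is blocking. Hence, for large $n$, problem $\Sigma^0$ in $\R^4$ with $|u|\le1$ has a Lipschitz viscosity supersolution at level $2$ and no classical supersolution at level $N$. So the smoothing theorem of \cite{RS00} has no counterpart for the HJI equation, even if an arbitrary constant factor in the level is allowed.

\subsection{Example 2: a fixed plant with scalar control and disturbance}
Consider
\begin{equation}\label{siso}
\Big(\frac d{dt}+1\Big)^3x_1=w,\qquad\Big(\frac d{dt}+1\Big)^4z_1=u,\qquad-1\le u\le1 .
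\end{equation}
The state is $y=(x,z)\in\R^3\times\R^4$, with $x_{i+1}=\dot x_i$ and $z_{i+1}=\dot z_i$. We use state costs of the form
\begin{equation}\label{cost2}
\ell(y)=|y|^2+K\big(\varepsilon-\dist(My,\widetilde\cO)\big)_+^2,
\end{equation}
where $K,\varepsilon$ are rational and $M$ is an invertible rational matrix.

\begin{theorem}\label{fixed}
From a word $\omega$ and an integer $N\ge3$ one can compute a cost \eqref{cost2} for the plant \eqref{siso} with the following properties. Some causal controller, possibly discontinuous, has gain at most $2$. If $\omega=1$, a smooth time-invariant stabilizing dynamic feedback of order six has gain at most $2$. If $\omega\ne1$, every continuous controller has gain greater than $N$. Consequently no algorithm approximates, within any factor, the infimum of the gains of stabilizing dynamic feedbacks for \eqref{siso}--\eqref{cost2}.
\end{theorem}

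\begin{proof}
Take the obstacle of Lemma \ref{word}, and let $\nu=n^2$ and $K=n^3/24$ as before. The constants $C,c$ and those in $O(\cdot)$ are absolute. We choose a small absolute rational $\lambda>0$, then an integer $L\ge4$ and a rational $\varepsilon\in(0,1)$ depending on $\delta$, and finally $n$. Set
\[
v_i=\nu^{5-i}z_i/\lambda,\qquad My=(x_2,\nu x_1,x_3,v).
\]
Let $A$ be the companion matrix of $(X+1)^4$ and $e_4$ the last unit vector. Then
\begin{equation}\label{v}
\dot v=\nu\big(Av+e_4(u/\lambda-F\cdot v)\big),\qquad F_{j+1}=\tbinom4j(\nu^{j-4}-1),\quad0\le j\le3 .
\end{equation}

\emph{The controller.}
Since $(A,e_4)$ is controllable, there is a smooth $b_0:\R\to\R^4$, supported in $[-1,0]$, with
\begin{equation}\label{gram}
\int_{-1}^0e^{-\theta A}e_4\,b_0(\theta)^t\,d\theta=I .
\end{equation}
Let $\chi_0:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $\sat:\R\to[-1,1]$ be smooth and equal to the identity on $[-\frac12,\frac12]$. In this proof we put
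\[
s_0=(x_2-3,x_3),\qquad\tau=\nu x_1/x_2,\qquad(s,b,\chi)=\vartheta(s_0)\big(s_0,b_0(\tau),\chi_0(\tau)\big).
\]
The functions $s,b,\chi$ are smooth and bounded, and they vanish for $|x|\le2$.

Let $\Phi$ be a map with safe graph. If $\omega=1$ we take it smooth, as in Lemma \ref{smooth}. Otherwise we take it piecewise constant, which is possible since safety is an open condition. Define
\begin{gather*}
\dot m=\nu(1-\chi(x))(s(x)-m),\qquad\dot\eta=\nu\big(A\eta+e_4\,b(x)\cdot\Phi(m)\big),\\
u=\sat\big(\lambda(b(x)\cdot\Phi(m)+F\cdot\eta)\big).
\end{gather*}
The equations for $x,m,\eta,z$ can be solved in this order, so in both cases this is a causal controller. For $w=0$ we have $|x|\le2$ after a finite time. From then on $x,m,\eta$ and $u$ decay exponentially, and so does $z$. Near the origin the closed loop is linear and Hurwitz. Thus the feedback is stabilizing.

Now start from the origin, and extend all signals by zero to negative times. Then $|m|_\infty\le\frac12$ and $|b\cdot\Phi|\le C\min\{1,|x|\}$. Hence $|\eta|\le C$ and $\|\eta\|\le C\|x\|$, with norms in $L^2(0,T)$. For small $\lambda$ the saturation is inactive, so $v=\eta$ by \eqref{v}, and $\|z\|^2+\|u\|^2\le\|x\|^2$. Moreover $\|x\|\le\|w\|$, because $1+\xi^2+\xi^4\le(1+\xi^2)^3$ at every frequency $\xi$. To obtain the gain $2$, it remains to bound the integral of the penalty by $\|w\|^2$.

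\emph{The penalty.}
Let $\nu\ge L/\varepsilon$. We claim that the penalty vanishes at time $t_0$ if
\begin{equation}\label{quiet}
\int_Iw^2\,dt\le\varepsilon^2\nu/L,\qquad I=[t_0-L/\nu,\,t_0].
\end{equation}
Suppose that it does not. Then $|\nu x_1(t_0)|<\varepsilon$, and $(s_0(x(t_0)),\eta(t_0))$ is within $\varepsilon$ of $\cO$. By \eqref{quiet} we have $\int_I|w|\,dt\le\varepsilon$, so $x=x(t_0)+O(\varepsilon)$ on $I$. For small $\varepsilon$ it follows that on $I$
\[
\vartheta(s_0)=1,\qquad\dot\tau/\nu=1-x_1x_3/x_2^2=1+O(\varepsilon).
\]
Write $t=t_0+\theta/\nu$ with $\theta\in[-L,0]$. Then $\tau$ is increasing and $\tau=\theta+O(L\varepsilon)$. We take $\varepsilon$ so small that this error is at most $\frac14$.

For $\theta\le-3$ we have $\chi=0$, and at all times $m$ moves towards $s(x)$. Therefore
\[
|m-s_0(x(t_0))|\le C(e^{-L}+\varepsilon)\qquad\text{for }\theta\ge-3 .
\]
On the final subinterval of $I$ where $\tau\ge-1$ we have $\chi=1$, so $m$ has a constant value $\bar m$ there. On the rest of $I$ we have $b=0$. By \eqref{gram},
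\begin{align*}
\eta(t_0)&=e^{LA}\eta(t_0-L/\nu)+\int_{-L}^0e^{-\theta A}e_4\,b_0(\tau)\cdot\Phi(\bar m)\,d\theta\\
&=\Phi(\bar m)+O(e^{-L/2}+L\varepsilon).
\end{align*}
So the safe pair $(\bar m,\Phi(\bar m))$ is within $C(e^{-L/2}+L\varepsilon)$ of $\cO$. Choosing $L$ and then $\varepsilon$ so that this is less than $2\delta$ gives a contradiction, which proves the claim.

The penalty never exceeds $K\varepsilon^2$. By the claim it is at most $\frac{KL}\nu\int_{t-L/\nu}^tw^2$ at every time $t$. Its integral over $[0,T]$ is thus at most $\frac{L^2}{24n}\|w\|^2$, which suffices for $n\ge L^2$.

\emph{The lower bound.}
Let $\omega\ne1$ and fix a continuous controller. By controllability there are disturbances $w_q$, supported in $[0,1]$, affine in $q\in Q$ and bounded by $C$, which steer $x$ from $0$ to $x(1)=(0,3+q_1,q_2)$. The vector $v(1)$ depends continuously on $q$, so $(q,v(1))\in\cO$ for some $q$.

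By \eqref{v} and $|u|\le1$ we have $|\dot v|\le C\nu(1+|v|)$. Hence for a small $c>0$ and $t\in[1-c\varepsilon/\nu,1]$,
\[
|(x_2,\nu x_1,x_3)(t)-\bar x(q)|\le\frac\varepsilon4,\qquad|v(t)-v(1)|\le\frac{\varepsilon}{20}\big(1+|v(1)|\big).
\]
If $|v(1)|\le4$, then $|v(t)-v(1)|\le\varepsilon/4$. Otherwise $|v(t)|_\infty\ge1$, and so $(q,v(t))\in\cO$. In both cases $\dist(My(t),\widetilde\cO)\le\varepsilon/2$, and therefore $\int_0^1\ell\,dt\ge c\varepsilon^3n/96$. Since $\|w_q\|_{L^2}\le C$, the gain exceeds $N$ once $n\ge CN^2/\varepsilon^3$. All parameters are computable from $\delta$ and $N$. The last assertion follows as in Corollary \ref{cor}.
\end{proof}

\section*{Concluding remarks}
Under control constraints and with a nonconvex cost, the level of continuous feedback can exceed the level of viscosity supersolutions by any factor, and no algorithm approximates it in general. A theory of policy iteration which reaches the viscosity level must therefore restrict the problem class, admit discontinuous policies, or change the model. Theorem \ref{noise} shows that, under its assumptions, small actuator noise is enough for Lipschitz feedback to come arbitrarily close to that level.

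Our result for static feedback uses two states on which the disturbance does not act directly. We do not know whether the static level is computable when the disturbance enters every equation. It would also be of interest to find the smallest dimension in which undecidability occurs.

\end{document}
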